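# Nested Level Sets: Short Proofs for Fair and Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Ji, Su and Zhao (2026) show that a quantile transformation of within-group ranks has minimum risk among rank-preserving predictors satisfying demographic parity. They also give a convergence rate for its spline estimator. We derive both results from one observation: within a group, the sublevel sets of all predictors that preserve a given ranking are nested. The optimality theorem then follows, exactly as stated, because nested events of equal probability coincide almost surely. The rate follows because an empirical process indexed by nested sets reduces to a random walk. No entropy estimate or chaining is needed, and the upper bound improves. For the rate we keep three side conditions that the original proof uses but its statement omits, and we show that none can be deleted.

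## 1. Introduction

### 1.1. Background and Motivation

A regression score can be made fair by converting it to a rank within each sensitive group and passing all ranks through one quantile function. For a robust loss, the best quantile function generally has no closed form and must be learned. Cui et al. (2026) support this procedure with two results. Their Theorem 4.2, the principal claim, says that no rank-preserving fair predictor does better. Their Theorem 4.5 bounds the excess risk of the estimator.

Their proof of optimality constructs a monotone map for each group, checks that it is well defined, and identifies it through generalized inverses under an added right-continuity assumption. Their proof of the rate replaces estimated ranks by true ranks inside the empirical risk and bounds the resulting nuisance term. It then applies a bracketing entropy estimate and a maximal inequality, and finally returns to the estimated ranks. These steps can be avoided.

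### 1.2. Our Contributions

**(i) Optimality:** We prove their Theorem 4.2 by comparing two sets (Appendix A). No transport map is constructed, and atoms or gaps in the law of the predictor need no separate treatment.

**(ii) Convergence Rate:** We keep the estimated ranks in the empirical risk, so the nuisance term never arises. One integral identity and Doob's inequality replace the entropy argument (Appendix B). For a bounded sieve, the optimized upper bound improves from $n^{-2r\mu/(2r+1)}$ to $n^{-\mu}$, the rate of the base estimator.

**(iii) Side Conditions:** Their Theorem 4.5 is false if read without the sample splitting, size bound and spline approximation property used in its proof. We prove it with these conditions made explicit. Appendix C gives cases where the last two need not be assumed, and Appendix D gives the counterexamples. The two main proofs use neither appendix.

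### 1.3. Related Work

**Fair Regression.** Chzhen et al. (2020) and Le Gouic et al. (2020) solved the problem for squared loss. Feng et al. (2026) treat general losses under a cross-derivative condition on the conditional risk. They study the same kind of estimator with an independent first-stage sample, and obtain $L_2$ rates under smoothness and identifiability assumptions on the loss. Wang et al. (2026) consider approximate parity. We know of no other proof of the rate of Cui et al. The comparison of ranks through an independent copy, in Step 3 of Appendix B, is due to Cui et al., and we reprove it.

**Monotone Maps and Empirical Processes.** The representation behind the optimality theorem is a form of the classical uniqueness of monotone transport on the line (McCann, 1995; Santambrogio, 2015, Chapter 2). We prove it directly and claim no novelty for the fact. Treating monotone functions as mixtures of indicators is also classical (van der Vaart & Wellner, 1996, Section 2.6), as are marked empirical processes indexed by half-lines (Stute, 1997). Our contribution is to apply these ideas to the loss, where they absorb the spline and the empirical ranks together.

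## 2. Preliminaries

### 2.1. Robust Regression

Let $X$ be a covariate and $Y$ a real response. The sensitive attribute $S$ takes $k$ values, with probabilities $p_s>0$. We identify a predictor $g$ with the random variable $g(X,S)$. Its risk is $\mathcal R(g)=PL(g,Y)$, where $P$ denotes expectation over a fresh observation. Let $f^*$ minimize $\mathcal R$.

Cui et al. work in the model
$$Y=f_0(X,S)+\eta,\qquad \eta\text{ independent of }(X,S).\tag{1}$$
Their five examples have the form $L(a,y)=\rho(a-y)$ with $\rho(0)=0$:

- Least absolute deviation (LAD): $\rho(t)=|t|$.
- Quantile: $\rho(t)=t(\tau-\mathbb I\{t<0\})$, with $0<\tau<1$.
- Huber: $\rho'(t)=\max(-\zeta,\min(t,\zeta))$.
- Cauchy: $\rho(t)=\log(1+\kappa^2t^2)$.
- Tukey: $\rho'(t)=t(1-t^2/c^2)_+^2$.

Our two theorems require neither (1) nor a particular loss.

### 2.2. Fairness and Rank Preservation

**Definition 2.1.** A predictor $g$ satisfies *demographic parity* if its law given $S=s$ is the same for all $s$. It is *rank-preserving* if $f^*(x,s)\ge f^*(x',s)$ implies $g(x,s)\ge g(x',s)$. We write $\mathcal G_{\rm rank}$ for the class of predictors with both properties.

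A quantile function may be infinite at $0$ or $1$, so predictors are allowed to be infinite on null sets.

### 2.3. Standard Inequalities

Let $P_n$ be the empirical measure of an i.i.d. sample $Z_1,\dots,Z_n$, and let $\varepsilon_i$ be independent uniform signs. We use three textbook facts.

- **Symmetrization** (van der Vaart & Wellner, 1996, Lemma 2.3.1). For a countable class of integrable functions $\varphi$,
$$\mathbb E\sup_\varphi|(P_n-P)\varphi|\le\frac2n\,\mathbb E\sup_\varphi\Big|\sum_i\varepsilon_i\varphi(Z_i)\Big|.$$
- **Doob's inequality.** For real numbers $w_i$, we have $\mathbb E\max_j(\sum_{i\le j}\varepsilon_iw_i)^2\le4\sum_iw_i^2$.
- **Polynomial inequality.** A polynomial $\pi$ of degree at most $d$ on an interval $J$ satisfies $\sup_J|\pi'|\le C_d|J|^{-1}\sup_J|\pi|$. This is boundedness of a linear map on a finite-dimensional space, rescaled.

## 3. Methodology

This section recalls the construction of Cui et al.

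### 3.1. Optimal Quantile Learning

Let $F_s$ be the distribution function of $f^*$ given $S=s$, and define the true rank
$$U(x,s)=F_s(f^*(x,s)).$$
Let $Q^*$ minimize $\mathcal R(Q(U))$ over all quantile functions $Q$, and put $g^*=Q^*(U)$.

Let $I_1,\dots,I_{m_n+d}$ be the I-splines of fixed order $d$ on $[0,1]$ with $m_n$ interior knots. They are continuous, nondecreasing and piecewise polynomial of degree at most $d$. The sieve is
$$\mathcal Q_n=\Big\{\alpha_0+\sum_{j\ge1}\alpha_jI_j:\ \alpha_0\in\mathbb R,\ \alpha_j\ge0\text{ for }j\ge1\Big\}.$$

### 3.2. Estimation Procedure

**Step 1: Base Score.** Fit $\widehat f$ by empirical risk minimization over a class $\mathcal F$.

**Step 2: Ranks.** Given i.i.d. observations $(X_i,S_i,Y_i)_{i\le n}$, let $\widehat F_s$ be the empirical distribution function of the fitted scores in group $s$, or zero if that group is empty. Put $\widehat U(x,s)=\widehat F_s(\widehat f(x,s))$.

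**Step 3: Quantile Function.** Let $\widehat Q$ minimize $P_nL(Q(\widehat U),Y)$ over $\mathcal Q_n$, and output $\widehat g=\widehat Q(\widehat U)$.

We also allow Step 3 to use the *bounded sieve* $\{Q\in\mathcal Q_n:\|Q\|_\infty\le B_0\}$, for a fixed $B_0>\|Q^*\|_\infty$.

## 4. Theoretical Results

### 4.1. Optimality of the Rank-Preserving Fair Predictor

**Theorem 4.1** (Risk Minimization; Theorem 4.2 of Cui et al.). *Suppose every $F_s$ is continuous. Up to almost sure equality, $\mathcal G_{\rm rank}$ is the set of predictors $Q(U)$ with $Q$ a quantile function. Consequently, for any loss,*
$$\mathcal R(g^*)=\inf_{g\in\mathcal G_{\rm rank}}\mathcal R(g).$$

### 4.2. Convergence Analysis for Excess Risk

We first restate Assumption 4.4 of Cui et al. As in their theorem, $\mathcal R(g^*)$ is understood to be finite.

**Assumption 4.2.**

(i) $Q^*$ has a bounded derivative of order $r\ge1$.

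(ii) All knot intervals have length of exact order $h=n^{-\nu}$, uniformly, where $0<\nu<1/2$. Thus $m_n\asymp n^\nu$.

(iii) Each $L(\cdot,y)$ is $c_L$-Lipschitz.

(iv) $\mathcal R(Q(U))-\mathcal R(g^*)\le c_3\|Q-Q^*\|_2^2$ whenever $\|Q-Q^*\|_2$ is small enough.

(v) $\|\widehat f-f^*\|_{L_2(P)}=O_p(n^{-\mu})$, with $\mu\le1/2$.

(vi) Each $F_s$ has a density bounded by $K$.

(vii) Each $p_s$ is positive.

The next conditions are used in Appendix H of their paper.

**Assumption 4.3.**

(a) $\widehat f$ is independent of the sample used in Steps 2 and 3.

(b) $\|\widehat Q\|_\infty+\|\widehat Q'\|_\infty=O_p(m_n)$.

(c) Some $Q_n\in\mathcal Q_n$ satisfies $\|Q_n-Q^*\|_\infty=O(h^r)$.

Condition (a) is the sample splitting they introduce before their equation (13). Condition (b) follows from the bounds $\|\widehat Q'\|_\infty\lesssim m_n$ and $\|\widehat Q-Q^*\|_2\lesssim1$, which they use in parts 3 and 4 of that proof. It always holds for the bounded sieve, by the polynomial inequality. Condition (c) is the spline approximation property for which they cite Lu et al. (2007).

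**Theorem 4.4** (Convergence Rate; Theorem 4.5 of Cui et al., with a sharper upper bound). *Under Assumptions 4.2 and 4.3,*
$$|\mathcal R(\widehat g)-\mathcal R(g^*)|=O_p\big(n^{-2\nu r}+n^{-\mu+\nu}\big).\tag{2}$$
*If (b) is replaced by $\|\widehat Q\|_\infty=O_p(b_n)$ for a deterministic sequence $b_n\ge1$, then*
$$\big(\mathcal R(\widehat g)-\mathcal R(g^*)\big)_+=O_p\big(n^{-2\nu r}+n^{-\mu}+b_nn^{-1/2}\big).\tag{3}$$

For the bounded sieve, (3) gives the rate $n^{-\mu}$ for every $\nu\in[\mu/(2r),1/2)$. The best choice of $\nu$ in (2) gives only $n^{-2r\mu/(2r+1)}$.

### 4.3. The Role of the Side Conditions

**Proposition 4.5.** *Let Assumption 4.2 hold.*

1. *Condition (c) holds if $r\le2$. It also holds if $d\ge r-1$ and $\min Q^{*\prime}>0$. In model (1), this positivity is automatic for the LAD, quantile and Huber losses when $\eta$ is integrable with support $\mathbb R$.*
2. *Let $L$ be any of the five losses, and let $\mathbb E|Y|^p<\infty$ for some $p>1$. Suppose the fitted scores almost surely have no ties within a group. Then, for the unrestricted sieve, (a) and (c) give $(\mathcal R(\widehat g)-\mathcal R(g^*))_+=O_p(n^{-2\nu r}+n^{-\mu+\nu})$ without (b).*

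We do not assert (c) for every smooth $Q^*$, even when $d$ is large. Nonnegativity constraints on spline coefficients can limit the order of approximation (de Boor & Daniel, 1974).

**Proposition 4.6.** *The rate (2) does not follow from Assumption 4.2 alone. None of (a), (b) and (c) can be deleted from the hypotheses of (2).*

## Impact Statement

This work concerns the proofs and hypotheses of an existing method. It introduces no new decision procedure.

## A. Proof of Theorem 4.1

*Proof.* Since $F_s$ is continuous, $U$ is uniform in each group. It is also nondecreasing in $f^*$ there. Hence every $Q(U)$ belongs to $\mathcal G_{\rm rank}$.

Conversely, let $g\in\mathcal G_{\rm rank}$, and let $H$ be its distribution function, common to all groups. In group $s$, the sets
$$A=\{x:g(x,s)\le t\},\qquad A'=\{x:U(x,s)\le H(t)\}$$
both have probability $H(t)$. They are also nested. Indeed, if $x\in A\setminus A'$ and $x'\in A'\setminus A$, comparing $g$ forces $f^*(x,s)<f^*(x',s)$, while comparing $U$ forces the reverse. So $A$ and $A'$ differ by a null set.

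The quantile function $Q$ of $H$ satisfies $u\le H(t)\iff Q(u)\le t$ for $0<u<1$. Thus, almost surely, $g\le t\iff Q(U)\le t$ for all rational $t$. This means $g=Q(U)$ almost surely. ∎

## B. Proof of Theorem 4.4

*Proof.* Expectations $\mathbb E$ are conditional on $\widehat f$. By (a), the sample remains i.i.d.

**1. Basic Inequality.** Put $\widetilde g=Q_n(\widehat U)$, with $Q_n$ from (c). For large $n$, the empirical risk of $\widehat g$ is at most that of $\widetilde g$. Passing from $\widehat g$ to $\widetilde g$, then to $Q_n(U)$ by (iii), and then to $g^*$ by (iv), we get
$$\mathcal R(\widehat g)-\mathcal R(g^*)\le\underbrace{(P-P_n)\big[L(\widehat g,Y)-L(\widetilde g,Y)\big]}_{T}+c_L\|Q_n'\|_\infty\,P|\widehat U-U|+O(h^{2r}).\tag{4}$$
On each knot interval, $Q_n$ is within $O(h)$ of a constant, by (i) and (c). The polynomial inequality therefore gives $\|Q_n'\|_\infty=O(1)$.

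**2. Bounding $T$.** Let $L'(a,y)$ be the derivative in $a$ where it exists, and zero elsewhere. If $|\widehat Q|$ and $|Q_n|$ are at most $B$, then
$$L(\widehat g,Y)-L(\widetilde g,Y)=\int_{-B}^BL'(a,Y)\big[\mathbb I\{\widetilde g\le a\}-\mathbb I\{\widehat g\le a\}\big]\,da.$$
Within a group, both predictors are nondecreasing functions of $\widehat f$. Their sublevel sets thus have the form $\{\widehat f\in\Gamma\}$, where $\Gamma$ is a lower half-line, possibly empty or all of $\mathbb R$. With $W_{a,s}=L'(a,Y)\mathbb I\{S=s\}$, it follows that $T\le2D(B)$, where
$$D(B)=\int_{-B}^B\sum_s\sup_\Gamma\big|(P_n-P)\big[W_{a,s}\mathbb I\{\widehat f\in\Gamma\}\big]\big|\,da.$$
By dominated convergence, half-lines with rational endpoints give the same supremum.

Fix $W=W_{a,s}$ and sort the sample by $\widehat f$, so that every $\Gamma$ selects an initial segment. By symmetrization, and then Doob's inequality given the sample,
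$$\mathbb E\sup_\Gamma\big|(P_n-P)\big[W\mathbb I\{\widehat f\in\Gamma\}\big]\big|\le\frac2n\,\mathbb E\max_j\Big|\sum_{i\le j}\varepsilon_iW_{(i)}\Big|\le\frac{4\|W\|_2}{\sqrt n}.$$
Summing over $s$ by Cauchy–Schwarz and integrating gives
$$\mathbb ED(B)\le4\sqrt{k/n}\int_{-B}^B\|L'(a,Y)\|_2\,da\le8c_LB\sqrt{k/n}.\tag{5}$$
If $\|\widehat Q\|_\infty=O_p(b_n)$, take $B$ to be a large constant multiple of $b_n$. Markov's inequality yields $T_+=O_p(b_nn^{-1/2})$.

**3. Bounding the Rank Error.** Let $G_s$ be the distribution function of $\widehat f$ in group $s$. Put $V=G_S(\widehat f)$ and $\widehat p_s=P_n\mathbb I\{S=s\}$. For each $t$,
$$p_s|\widehat F_s(t)-G_s(t)|\le|\widehat p_s-p_s|+|\widehat p_s\widehat F_s(t)-p_sG_s(t)|.$$
Both differences on the right are centered binomial proportions with variance at most $p_s/n$. Taking expectations, integrating against $dG_s$ and summing over $s$ gives $\mathbb E\,P|\widehat U-V|\le2\sqrt{k/n}$.

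To compare $V$ with $U$, draw two independent points from group $s$. Let $\xi,\xi'$ be their values of $f^*$, and let $\Delta,\Delta'$ be their values of $|\widehat f-f^*|$. The two scores can order the points differently only if $|\xi-\xi'|\le2\max(\Delta,\Delta')$. By symmetry and (vi),
$$\mathbb E\big[|V-U|\,\big|\,S=s\big]\le2\Pr(|\xi-\xi'|\le2\Delta)\le8K\,\mathbb E\Delta.$$
Averaging over groups and using (v), we obtain
$$P|\widehat U-U|=O_p(n^{-\mu}).\tag{6}$$

**4. Deriving the Rate.** Substituting Steps 2 and 3 into (4) proves (3). Under (b) we may take $b_n=n^\nu$, which gives the upper bound in (2) because $\mu\le1/2$. For the lower bound, $\widehat Q$ is a quantile function, so $\mathcal R(\widehat Q(U))\ge\mathcal R(g^*)$. Hence
$$\mathcal R(g^*)-\mathcal R(\widehat g)\le c_L\|\widehat Q'\|_\infty\,P|\widehat U-U|=O_p(n^{-\mu+\nu}).\qquad∎$$

## C. Proof of Proposition 4.5

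*Proof.* **1. Approximation.** Let $N_j$ be the B-splines of degree $d$ on the given partition, and let $u_j$ be their knot averages. We use the following facts (de Boor, 1968; 2001, Chapters IX–XII).

- $\mathcal Q_n$ consists of the sums $\sum a_jN_j$ with $a_j$ nondecreasing.
- Each $N_j$ is nonnegative and supported within $O(h)$ of $u_j$. Also $\sum N_j=1$, $\sum u_jN_j(u)=u$ and $u_{j+1}-u_j\asymp h$.
- $\max_j|a_j|\le C_d\|\sum a_jN_j\|_\infty$.
- If $r\le d+1$, a function with bounded $r$-th derivative is uniformly within $O(h^r)$ of some $\sum a_jN_j$.

By Taylor's formula, $Q^\circ=\sum Q^*(u_j)N_j\in\mathcal Q_n$ is within $O(h^{\min(r,2)})$ of $Q^*$. This settles $r\le2$.

For $3\le r\le d+1$, the spline given by the last fact is within $O(h^2)$ of $Q^\circ$, so $a_j=Q^*(u_j)+O(h^2)$. If $\min Q^{*\prime}>0$, these coefficients increase for large $n$, and (c) follows.

**2. Positivity.** Under the stated conditions, $\phi(t)=\mathbb E\rho(t-\eta)$ is strictly convex and coercive. Let $t_0$ be its minimizer, so that $f^*=f_0+t_0$ almost surely. Let $q_s$ be the quantile function of $F_s$. As in Feng et al. (2026, Proposition 3), conditioning on $(U,S)$ gives
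$$\mathcal R(Q(U))=\int_0^1\sum_sp_s\,\phi\big(t_0+Q(u)-q_s(u)\big)\,du.$$
The unique value $a(u)$ of $Q(u)$ that minimizes the integrand is nondecreasing in each $q_s(u)$ and commutes with a common shift of them. By (vi), each $q_s(u)-u/K$ is nondecreasing, so $a(u)-u/K$ is too. Hence $Q^*=a$ almost everywhere, and $Q^{*\prime}\ge1/K$.

**3. The Unrestricted Sieve.** Put $M=\|\widehat Q\|_\infty$. The polynomial inequality shows that $|\widehat Q|\ge M/2$ on an interval of length $c_0h$, for a constant $c_0>0$. Without ties, the sample ranks in a group of size $n_s$ are $1/n_s,\dots,1$. The interval therefore contains at least $c_0hn-k\ge c_0hn/2$ sample ranks for large $n$.

Let $\ell(t)=t$ for the three convex losses, and $\ell(t)=\log(1+t)$ for the Cauchy loss. In each case $\ell(|a|)\le C(1+L(a,y)+|y|)$. Since $0\in\mathcal Q_n$,
$$\tfrac12c_0h\,\ell(M/2)\le P_n\ell(|\widehat g|)\le C\,P_n\big(1+L(0,Y)+|Y|\big)=O_p(1).$$
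Thus $\ell(M)=O_p(n^\nu)$. For the convex losses, (3) now gives the claim.

For the Cauchy and Tukey losses, $\rho'\in L_2(\mathbb R)$. By Cauchy–Schwarz,
$$\Big(\int\big\|\rho'(a-Y)\mathbb I\{|a|\le2|Y|\}\big\|_2\,da\Big)^2\le\int\frac{da}{(1+|a|)^p}\cdot\mathbb E(1+2|Y|)^p\cdot\int(\rho')^2<\infty.$$
When $|a|>2|Y|$, we have $|a-Y|\ge|a|/2$. Then $|\rho'(a-Y)|\le C/(1+|a|)$ for both losses, and for the Tukey loss it vanishes once $|a|>2c$. The integral in (5) is therefore $O(\log(2+B))$ for the Cauchy loss and $O(1)$ for the Tukey loss.

In Step 2 of Appendix B, take $B=\exp(Cn^\nu)$ with $C$ large in the first case, and $B=\infty$ in the second. Either way $T_+=O_p(n^{\nu-1/2})$, and (4) and (6) finish the proof. ∎

*Remark.* Cui et al. use (c) in the $L_2$ norm, and that version also suffices for Theorem 4.4. Only $r\ge3$ is at issue. There $Q_n-Q^\circ$ is a spline of $L_2$ norm $O(h^2)$, hence of supremum norm $O(h^{3/2})$ by equivalence of norms on each knot interval. So $\|Q_n-Q^*\|_\infty=O(h)$, which is all that Appendix B needs besides the $L_2$ bound.

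## D. Proof of Proposition 4.6

*Proof.* Take one group, equally spaced knots, and $X$ uniform on $[0,1]$. Use model (1) with $\eta=\pm2$ equally likely, and the Huber loss with $\zeta=4$. For increasing $f_0$ we have $f^*=Q^*=f_0$ and $U=X$. The excess risk of $g$ is $P\phi(g-f_0)$, where $\phi$ is even and convex with
$$\tfrac12\min(t^2,4)\le\phi(t)\le\tfrac12t^2.$$
Each example below satisfies Assumption 4.2 with $\mu=1/2$.

**1. Without (a).** Let $f_0(x)=x$, so that (c) holds. Let $\mathcal F$ consist of the functions equal to $f_0$ off a finite set, and use the same sample in all steps. Then $\widehat f(X_i)=Y_i$, while $\|\widehat f-f^*\|_2=0$.

No $Y_i$ lies in $[0,1]$, so $\widehat F$ is constant there. For either sieve, $\widehat g$ is almost everywhere constant. Its excess risk is at least $P\phi(1/2-X)=1/24$.

**2. Without (b).** Let $f_0(x)=x$ and $\nu=2/5$. Let $\mathcal F$ contain only
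$$\widehat f(x)=\max(x,n^{-1/3})\,\mathbb I\{x>n^{-2}\}.$$
Then $\|\widehat f-f^*\|_2\le n^{-1/2}$, and (a) and (c) hold. With probability tending to one, no $X_i$ is below $n^{-2}$ and every sample rank exceeds $n^{-1/3}/2$. All sample ranks then lie beyond the first interior knot, where $I_1=1$.

A minimizer $Q$ over $\mathcal Q_n$ exists, since the vectors of fitted values form a closed cone and the loss is coercive. On the event above, $Q-t(1-I_1)$ is also a minimizer for every $t\ge0$. It predicts $Q(0)-t$ on $\{X\le n^{-2}\}$, so its excess risk exceeds $1$ for large $t$.

**3. Without (c).** Let $f_0(x)=x+x^2$, $\mathcal F=\{f_0\}$, $d=1$, $r=3$ and $\nu=1/20$. On a knot interval of length $w\asymp h$, the function $Q^*-\widehat Q$ is a monic quadratic. Its modulus is at least $w^2/64$ at distance $w/8$ or more from both roots, hence on at least half the interval. Therefore $\mathcal R(\widehat Q(U))-\mathcal R(g^*)\gtrsim h^4=n^{-1/5}$.

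For either sieve, $\|\widehat Q'\|_\infty=O_p(h^{-2})$ by the polynomial inequality and Step 3 of Appendix C. By (6), replacing $U$ with $\widehat U$ changes the risk by only $O_p(n^{-2/5})$. The excess risk is thus at least of order $n^{-1/5}$, whereas (2) asserts $O_p(n^{-3/10})$. ∎
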